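\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\PiGC}{\Pi_{\rm GC}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ii}{\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{{\rm d}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[Grand-Canonical Optimal Transport on the line]{Grand-Canonical Optimal Transport on the line by counting points in intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

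\begin{abstract}
We give a short proof of the theorem of Di Marino, Lewin and Nenna which solves the grand-canonical optimal transport problem on the line for convex decreasing pair costs. Optimality of the Monge plan, the support of minimizers and uniqueness are all read off from one identity for the number of agents in an interval.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Multi-marginal optimal transport with a repulsive cost describes strongly interacting electrons in Density Functional Theory~\cite{Seidl,BDG,CFK}. In its \emph{grand-canonical} version, studied by Di Marino, Lewin and Nenna in~\cite{DLN}, the number of agents is random and only their mean density $\rho$, a finite non-negative measure, is prescribed. On the line, the problem is
\begin{equation}
\cC(\rho):=\inf\left\{\sum_{n\geq0}\int_{\R^n}c_n\,\rd\bP_n\ :\ \sum_{n\geq0}\bP_n(\R^n)=1,\ \ \sum_{n\geq1}n\,\bP_n(\cdot\times\R^{n-1})=\rho\right\},
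\label{eq:GCOT}
\end{equation}
the unknowns being symmetric non-negative measures $\bP_n$ on $\R^n$. We consider the pairwise costs
\begin{equation}
c_0=c_1=0,\qquad c_n(x_1,\dots,x_n)=\sum_{1\leq j<k\leq n}w(|x_j-x_k|),
\label{eq:pairwise}
\end{equation}
where
\begin{equation}
w:[0,\ii)\to[0,+\ii]\quad\text{is convex and non-increasing.}
\label{eq:w}
\end{equation}

The introduction of~\cite{DLN} asks whether a minimizer only uses the two integers closest to the mean number of agents. Among the several independent results of that article, our subject is the one which solves the problem completely, namely \cite[Thm.~5.1]{DLN}. It says that on the line the answer is yes when $w>0$, that an explicit Monge plan is optimal, and that this plan is the only minimizer when $w$ is strictly convex. This had been predicted in~\cite{MSG}. For a fixed number of agents, the plan was proposed by Seidl~\cite{Seidl} and proved to be optimal by Colombo, De Pascale and Di Marino~\cite{CDD}. We do not revisit the results of~\cite{DLN} on general costs, higher dimensions, duality or entropy.

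The proof in~\cite{DLN}, the only one we know, starts from a minimizer obtained by compactness and shows that it is $\bc$-monotone. A rearrangement inequality, deduced from two-marginal optimal transport, then shows that the cheapest way to split a set of points in two is to interlace them. The equality cases and the identification of the plan follow the arguments of~\cite{CDD}, and costs which are not strictly convex are reached by approximation.

None of these steps is needed here. We write $w(|x-y|)$ as the measure of the set of intervals which contain $x$ and $y$. The cost of a configuration becomes a superposition of the quantities $N_I(N_I-1)/2$, where $N_I$ is the number of agents in the interval $I$. The integer $N_I$ has the prescribed mean $\rho(I)$, so the best it can do is to take only the two values closest to $\rho(I)$. The Monge plan achieves this in all intervals at once.

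The ingredients are classical. The closest earlier work is in survey sampling, where the discrete form of the Monge plan is Madow's \emph{systematic sampling}~\cite{Madow}. H\'ajek~\cite{Hajek} proved that it is optimal for a finite population with a convex stationary correlation function. Our proof of optimality is a continuous counterpart of his theorem, and its mechanism should be credited to him. Convex potentials were also decomposed over intervals by Hainzl and Seiringer~\cite{HS}, who combined this with $(N_I-\rho(I))^2\geq0$ to bound exchange energies. The sharper bound due to the integrality of $N_I$ is known in statistical mechanics as Yamada's condition~\cite{Yamada}. Our contribution is to show that these ideas give the whole of \cite[Thm.~5.1]{DLN}, including the support and uniqueness, for singular costs and arbitrary densities.

Section~\ref{sec:1D} introduces the Monge plan and states the theorem. The cost is decomposed in Section~\ref{sec:decomposition}, and Section~\ref{sec:proof} contains the proof of the theorem.

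\section{The 1D problem}\label{sec:1D}

\subsection{Balanced intervals}
Let $\PiGC(\rho)$ be the set of the families $\bP=(\bP_n)_{n\geq0}$ admissible in~\eqref{eq:GCOT}. We write $\bP(\bc)$ for the cost of $\bP$ and ${\rm Supp}(\bP)=\{n:\bP_n\neq0\}$. We view $\bP$ as the law of a random finite configuration $(x_1,\dots,x_N)$, with expectation $\bE$, and set $N_B:=\#\{j:x_j\in B\}$. In this language $\bP(\bc)=\bE[c_N]$, and the density constraint is
\begin{equation}
\bE[N_B]=\rho(B)\qquad\text{for every Borel set }B\subset\R.
\label{eq:mean}
\end{equation}

\begin{definition}[Balanced intervals]
Let $I\subset\R$ be any interval and $m_I:=\lfloor\rho(I)\rfloor$. We call $I$ \emph{balanced} for $\bP\in\PiGC(\rho)$ if $N_I\in\{m_I,m_I+1\}$ almost surely.
\end{definition}

For a balanced interval, \eqref{eq:mean} forces $\bP(N_I=m_I+1)=\rho(I)-m_I$. Hence \emph{the law of $N_I$ is determined by $\rho$}, and
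\begin{equation}
|N_I-\rho(I)|<1\qquad\text{almost surely.}
\label{eq:discrepancy}
\end{equation}

\subsection{The Monge plan}
Let $M:=\rho(\R)$ and
$$F(x):=\rho\big((-\ii,x]\big),\qquad q(s):=\min\{x:F(x)\geq s\}\quad\text{for }0<s<M.$$
Since $q(s)\leq x$ is equivalent to $s\leq F(x)$, the non-decreasing map $q$ pushes the Lebesgue measure on $(0,M)$ forward to $\rho$. Take $U$ uniformly distributed in $(0,1)$ and let $\bP^*$ be the law of the points
\begin{equation}
q(s),\qquad s\in(U+\Z)\cap(0,M),
\label{eq:Monge}
\end{equation}
listed with multiplicity in a uniformly random order. We write $\bE^*$ for the corresponding expectation.

This is the Monge plan of~\cite[Sec.~5]{DLN}, which is defined there for atomless $\rho$. Indeed, in that case $F(q(s))=s$, so each point of~\eqref{eq:Monge} is sent to the next one by the increasing map $T$ satisfying $\rho((x,T(x)))=1$. Write $M=n_0+\eta$ with $n_0=\lfloor M\rfloor$. If $U<\eta$ there are $n_0+1$ points, and the leftmost one runs through the first $\eta$ units of mass of $\rho$. If $U>\eta$ there are $n_0$ points, and the leftmost one, when $n_0\geq1$, runs through the next $1-\eta$ units.

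\begin{lemma}[The Monge plan is balanced]\label{lem:Monge}
We have $\bP^*\in\PiGC(\rho)$, and every interval is balanced for $\bP^*$.
\end{lemma}

\begin{proof}
Under $\bP^*$, $N_B$ is the number of points of $U+\Z$ in $q^{-1}(B)$. Its mean is the Lebesgue measure of $q^{-1}(B)$, which is $\rho(B)$. If $I$ is an interval, then $q^{-1}(I)$ is an interval of length $\rho(I)$. Almost surely $U+\Z$ misses its endpoints, and then has $m_I$ or $m_I+1$ points in it.
\end{proof}

\subsection{Solution of the problem}
As in~\cite[Sec.~2.2]{DLN}, we take the cost to be lower semi-continuous, which under~\eqref{eq:w} means that $w$ is right-continuous. Remark~\ref{rmk:lsc} shows that even this can be dropped.

\begin{theorem}[Solution in 1D~{\cite[Thm.~5.1]{DLN}}]\label{thm:main}
Let $\bc$ be the pairwise cost~\eqref{eq:pairwise} with $w$ as in~\eqref{eq:w}. Let $\rho$ be a finite non-negative measure on $\R$ with $\cC(\rho)<\ii$, and let $n_0=\lfloor\rho(\R)\rfloor$.

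\smallskip

\noindent $(i)$ \emph{(Optimality).} The plan $\bP^*$ is a minimizer for $\cC(\rho)$.

\smallskip

\noindent $(ii)$ \emph{(Support).} If $w>0$, every minimizer $\bP$ has ${\rm Supp}(\bP)\subset\{n_0,n_0+1\}$, and ${\rm Supp}(\bP)=\{n_0\}$ when $\rho(\R)=n_0$.

\smallskip

\noindent $(iii)$ \emph{(Uniqueness).} If $w$ is strictly convex where it is finite, then $\bP^*$ is the only minimizer.
\end{theorem}

In all three statements $\rho$ may have atoms. The function $w$ may diverge at the origin, have a hard core, or have a positive limit at infinity.

\section{Decomposition of convex pairwise costs}\label{sec:decomposition}

Let $\cI$ consist of $\R$ and of the intervals $(z,z+r]$ with $z\in\R$ and $r>0$. We identify the latter with the points $(z,r)$ of a half-plane. The next lemma is the representation by triangular functions familiar from P\'olya's criterion, in the form of~\cite[Lem.~1]{HS}. We include the proof because we allow infinite values, with the convention $0\cdot\ii=0$.

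\begin{lemma}[Decomposition over intervals]\label{lem:decomposition}
There is a non-negative measure $\nu$ on $\cI$, which is a countable sum of finite measures, such that
\begin{equation}
w(|x-y|)=\nu\big(\{I\in\cI\ :\ x,y\in I\}\big)\qquad\text{for all }x,y\in\R.
\label{eq:decomposition}
\end{equation}
If $w$ is strictly convex where it is finite, then $\nu$ gives positive mass to every non-empty open subset of the half-plane.
\end{lemma}

\begin{proof}
Let $a:=\inf\{t:w(t)<\ii\}\in[0,\ii]$ and $w(\ii):=\lim_{t\to\ii}w(t)$. On $(a,\ii)$ the function $w$ is finite, convex, non-increasing and bounded below, so its right derivative $w'$ increases to $0$. Thus $-w'(s)=\mu((s,\ii))$ for the non-negative measure $\mu:=w''$ on $(a,\ii)$. We extend $\mu$ to $(0,\ii)$ by adding $+\ii$ times the Lebesgue measure on $(0,a)$. Then
\begin{equation}
w(t)=w(\ii)+\int_{(0,\ii)}(r-t)_+\,\rd\mu(r)\qquad\text{for all }t\geq0.
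\label{eq:triangles}
\end{equation}
For $t>a$ this follows by integrating $-w'$ over $(t,\ii)$, and for $t=a$ by right-continuity and monotone convergence. For $t<a$ both sides are infinite.

The set of $z$ such that $x,y\in(z,z+r]$ has length $(r-|x-y|)_+$. Therefore~\eqref{eq:triangles} gives~\eqref{eq:decomposition} with
$$\nu:=\rd z\otimes\rd\mu(r)+w(\ii)\,\delta_{\R},$$
which is a countable sum of finite measures. Finally, if $\mu$ vanishes on a non-empty open interval, then $w$ is finite and affine there. This is excluded by strict convexity.
\end{proof}

\section{Optimality, support and uniqueness}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textsl{Step 1: Optimality.} Summing~\eqref{eq:decomposition} over all pairs of agents gives
$$c_N(x_1,\dots,x_N)=\int_\cI\binom{N_I}{2}\,\rd\nu(I).$$
For any $\bP\in\PiGC(\rho)$ and any interval $I$, expanding the product below and using~\eqref{eq:mean} shows that
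\begin{equation}
\bE\binom{N_I}{2}=m_I\Big(\rho(I)-\frac{m_I+1}{2}\Big)+\frac12\,\bE\big[(N_I-m_I)(N_I-m_I-1)\big].
\label{eq:one_interval}
\end{equation}
The first term is non-negative and depends only on $\rho$. The second involves the product of two consecutive integers, so it is non-negative and vanishes exactly when $I$ is balanced. Tonelli's theorem, applied to each of the finite measures which make up $\nu$, now yields
\begin{equation}
\boxed{
\begin{aligned}
\bP(\bc)={}&\int_\cI m_I\Big(\rho(I)-\frac{m_I+1}{2}\Big)\rd\nu(I)\\
&+\frac12\int_\cI\bE\big[(N_I-m_I)(N_I-m_I-1)\big]\,\rd\nu(I).
\end{aligned}}
\label{eq:identity}
\end{equation}
By Lemma~\ref{lem:Monge} the second integral vanishes for $\bP^*$. This proves $(i)$, and $\cC(\rho)$ equals the first integral. Since $\cC(\rho)<\ii$, we also find that
\begin{equation}
\bP\text{ is a minimizer}\iff\nu\text{-almost every }I\in\cI\text{ is balanced for }\bP.
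\label{eq:minimizers}
\end{equation}

\medskip

\noindent\textsl{Step 2: Support.} From now on $\bP$ is a minimizer. By Lemma~\ref{lem:Monge}, an interval $I$ is balanced for $\bP$ if and only if $N_I$ has the same law under $\bP$ and $\bP^*$. This property passes to the limit when $\1_{I_k}\to\1_I$ pointwise, because then $N_{I_k}\to N_I$ for every configuration. In short, \emph{limits of balanced intervals are balanced}.

Assume $w>0$. By~\eqref{eq:decomposition}, the intervals containing both $-k$ and $k$ form a set of measure $w(2k)>0$, so one of them is balanced by~\eqref{eq:minimizers}. Letting $k\to\ii$ shows that $\R$ is balanced. Hence $|N-\rho(\R)|<1$ almost surely, which is $(ii)$.

\medskip

\noindent\textsl{Step 3: Uniqueness.} Assume that $w$ is strictly convex where it is finite. By~\eqref{eq:minimizers} and Lemma~\ref{lem:decomposition}, the balanced intervals are dense in the half-plane. Approaching both endpoints from the right, we see that every $(x,y]$ is balanced, and then so is every $(-\ii,y]$.

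Write $N(x):=N_{(-\ii,x]}$ and let $X_k$ be the $k$-th point from the left, with $X_k:=+\ii$ for $k>N$. The events
$$A_{k,x}:=\{X_k\leq x\}=\{N(x)\geq k\},\qquad k\geq1,\quad x\in\R,$$
have the same probability under $\bP$ and $\bP^*$, since $(-\ii,x]$ is balanced. They are also nested up to null sets. Indeed, suppose that $F(x)-k\leq F(y)-\ell$. Whatever the order of $x$ and $y$, the bound~\eqref{eq:discrepancy} for the half-open interval between them gives, almost surely,
$$N(y)-N(x)>F(y)-F(x)-1\geq\ell-k-1.$$
The two ends are integers, so $N(y)-\ell\geq N(x)-k$, and $A_{k,x}\subset A_{\ell,y}$ up to a null set. Consequently
$$\bP\big(A_{k_1,y_1}\cap\dots\cap A_{k_p,y_p}\big)=\min_{1\leq i\leq p}\bP(A_{k_i,y_i}),$$
and the same holds for $\bP^*$. The sequence $(X_k)_{k\geq1}$ therefore has the same joint distribution functions, hence the same law, under $\bP$ and $\bP^*$. It determines the configuration up to the order of the points. As all the $\bP_n$ and $\bP_n^*$ are symmetric, we conclude that $\bP=\bP^*$.
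\end{proof}

\begin{remark}[The multi-marginal problem]
When $\rho(\R)$ is an integer, $\bP^*$ has exactly $\rho(\R)$ points, so it is also optimal among the plans with this fixed number of agents. For the costs~\eqref{eq:w}, the optimality of Seidl's plan and its uniqueness among symmetric plans~\cite{CDD} are thus consequences of the proof above.
\end{remark}

\begin{remark}[Costs which are not lower semi-continuous]\label{rmk:lsc}
Theorem~\ref{thm:main} holds under~\eqref{eq:w} alone. Right-continuity can only fail at $a=\inf\{t:w(t)<\ii\}$. In that case $w=\overline w+J\1_{\{a\}}$, where $J\in(0,\ii]$ and $\overline w$ is right-continuous, satisfies~\eqref{eq:w}, and inherits positivity or strict convexity from $w$. Let $Z$ be the number of pairs at distance exactly $a$. It suffices to show that $\bE^*[Z]\leq\bE[Z]$ for every $\bP\in\PiGC(\rho)$ of finite cost. Then $\bP^*$ is optimal for $w$, and every minimizer for $w$ is also one for $\overline w$.

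If $a=0$, two points of~\eqref{eq:Monge} can only coincide at an atom $x$ of $\rho$. The inequality follows by summing~\eqref{eq:one_interval} with $I=\{x\}$ over these atoms. If $a>0$, we apply $(i)$ to the bounded function $w_\eps(t)=(1-(t-a)/\eps)_+\geq\1_{\{a\}}(t)$, with $0<\eps\leq a$. For the associated cost $\bc^\eps$ this gives
$$\bE^*[Z]\leq\bP^*(\bc^\eps)\leq\bP(\bc^\eps).$$
Under $\bP$ all distances are at least $a$, so only nearest neighbors contribute to $c_N^\eps$. Thus $c_N^\eps\leq N$ and $c^\eps_N\to Z$ as $\eps\to0$, almost surely. Dominated convergence gives $\bP(\bc^\eps)\to\bE[Z]$.
\end{remark}

\end{document}
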